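\documentclass{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\spanop}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}

\title{A short proof of the lower bound for min-max optimization\\
over slowly time-varying graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods for saddle point problems need more communication when the network changes in time. Nguyen, Rogozin, Metelev and Gasnikov showed that two edge changes per round already force $\Omega\big(\chi\frac{L}{\mu}\log\frac1\eps\big)$ rounds, where $\chi$ and $L/\mu$ are the condition numbers of the network and of the objective. Their argument rests on lemmas from three other papers. We give a short proof that uses only elementary linear algebra. Our local operators are built from plane rotations, the saddle point is exactly a geometric progression, and the spectrum of the network is bounded directly. The proof covers all $L>\mu>0$ and all $\chi\ge1$, keeps every local function $L$-smooth, and has no hidden constants.
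\end{abstract}

\section{Introduction}

We consider the saddle point problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\max_{y\in\R^n}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),
\end{equation}
in which the convex-concave summand $f_m$ is known only to node $m$ of a network. The nodes compute gradients of their own summands and talk to their neighbors in synchronous rounds. The network is \emph{slowly time-varying}: at most two edges are added or removed between one round and the next. We ask how many rounds are needed to reach accuracy $\eps$, in terms of the smoothness constant $L$, the strong convexity constant $\mu$ and the network condition number $\chi$.

For minimization, the network contributes a factor $\sqrt\chi$ if it is static \cite{scaman} and a factor $\chi$ if it changes arbitrarily \cite{kovalev21}. Lower bounds under a limited number of edge changes were given in \cite{metelev23}, and \cite{metelev24} obtained the full factor $\chi$ with two changes per round, for $\chi\ge56$ and $L>16\mu$. More recent work treats lower bounds in terms of global function parameters \cite{yarmoshik} and acceleration when the gossip matrix drifts slowly in norm \cite{dvinskikh}.

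For saddle point problems, the static and the arbitrarily changing cases were handled in \cite{beznosikov20} and \cite{beznosikov21}, and matching methods were given in \cite{kovalev22}. The slowly time-varying case is the main theorem of Nguyen, Rogozin, Metelev and Gasnikov \cite[Theorem~5]{nguyen23}. Table~\ref{table:bounds} collects these bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
& static & arbitrary changes & two edges per round\\ \hline
minimization & $\sqrt{\chi}\sqrt{L/\mu}$ \ \cite{scaman} & $\chi\sqrt{L/\mu}$ \ \cite{kovalev21} & $\chi\sqrt{L/\mu}$ \ \cite{metelev24}\\ \hline
min-max & $\sqrt\chi\,L/\mu$ \ \cite{beznosikov20} & $\chi L/\mu$ \ \cite{beznosikov21} & $\chi L/\mu$ \ \cite{nguyen23}, reproved here\\ \hline
\end{tabular}
\caption{Lower bounds on communication rounds, without the factor $\log(1/\eps)$}
\label{table:bounds}
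\end{table}

This paper gives a simpler proof of that theorem. The proof in \cite{nguyen23} imports a weighted Laplacian lemma and a bound on transfer times from \cite{metelev24}, an analysis of coordinate progress and two lemmas on an approximate solution from \cite{beznosikov20}, and an estimate of the decay rate from \cite{zhang}. We use none of them, for three reasons.
\begin{enumerate}
\item We treat $x_1,y_1,x_2,y_2,\dots$ as a single chain and give its links alternately to two groups of nodes. Each link is a rotation of a coordinate plane. Smoothness, monotonicity and the progress a node can make are then visible from one formula.
\item One boundary term makes the saddle point equal to $(q,q^2,\dots,q^{2n})$. This removes the approximate solution, its error bound, and the choice of a dimension that absorbs the error.
\item We weight just two edges of each graph, and bound both extreme eigenvalues by the triangle and Cauchy--Schwarz inequalities. One further weight then sets the condition number to exactly $\chi$.
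\end{enumerate}
The result is also slightly stronger: the constant $32$ in the exponent becomes $30$, and the constant hidden in $\Omega(\cdot)$ becomes $1$.

The general plan and several devices come from earlier work. The network of two stars joined through a moving node, and the idea of weighting its edges, are due to Metelev et al.\ \cite{metelev24}. Splitting a chain between two groups of nodes goes back to \cite{arjevani,scaman}, and three groups of equal size are used in \cite{kovalev21}. From \cite{scaman} we also take the triangle for small $\chi$ and the adjustment of $\chi$ by continuity. Our global objective is a variant of the bilinear chains of \cite{ouyang,zhang}. Changing the last diagonal entry to get a geometric solution is a device from finite-sum lower bounds \cite{lan,han}, and finite saddle point chains with explicit solutions also appear in \cite{nguyen26,coupling}. Our contribution is the choice of splitting and weights that lets these ideas be checked in a few lines each.

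Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:lower} states and proves the lower bound. The algorithms that \cite{nguyen23} proposes for special classes of networks are not discussed here.

\section{Notation and Assumptions}\label{sec:notation}

\noindent\textbf{Smoothness and strong convexity.}
We identify a pair $(x,y)$ with the interleaved vector
\[
z=(z_1,\dots,z_{2n})=(x_1,y_1,\dots,x_n,y_n).
\]
With the same ordering of coordinates, put $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$. All norms are Euclidean.

\begin{assumption}\label{as:functions}
For every node $m$ and all $z,z'\in\R^{2n}$,
\[
\|F_m(z)-F_m(z')\|\le L\|z-z'\|,\qquad
\langle F_m(z)-F_m(z'),z-z'\rangle\ge\mu\|z-z'\|^2 .
\]
\end{assumption}

Both inequalities pass to the average $F$, so Assumption~1 of \cite{nguyen23} holds with $L_{\max}=L$. The saddle point $z^*=(x^*,y^*)$ of \eqref{eq:problem} is the unique zero of $F$.

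\medskip
\noindent\textbf{Decentralized communication.}
Round $k=0,1,\dots$ takes place on an undirected graph $\cG^k=(\cV,\cE^k)$ with $\cV=\{1,\dots,M\}$. Two graphs \emph{differ in at most two edges} if the symmetric difference of their edge sets has at most two elements.

\medskip
\noindent\textbf{Gossip matrices.}
Connectivity is measured by a matrix attached to each graph.

\begin{assumption}\label{as:gossip}
Each $\cG^k$ comes with a \emph{gossip matrix} $W^k\in\R^{M\times M}$. It is symmetric and positive semi-definite, its kernel is spanned by $\mathbf 1=(1,\dots,1)$, and $W^k_{ij}=0$ whenever $i\ne j$ are not adjacent in $\cG^k$.
\end{assumption}

The condition number $\chi(W)=\lambda_{\max}(W)/\lambda^+_{\min}(W)$ is the ratio of the largest and the smallest positive eigenvalue of $W$. The condition number of the network is $\sup_k\chi(W^k)$. If the edges of a connected graph have weights $w_{ij}>0$, its \emph{weighted Laplacian}, defined by $v^TWv=\sum_{\{i,j\}\in\cE}w_{ij}(v_i-v_j)^2$, is a gossip matrix.

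\section{Lower bounds}\label{sec:lower}

We work with the class of algorithms used in \cite{beznosikov21,nguyen23}.

\begin{definition}\label{def:bbp}
In a \emph{black-box procedure} (\textbf{BBP}), node $m$ stores two sets $\cM^x_m,\cM^y_m\subseteq\R^n$, both equal to $\{0\}$ at the start. Steps of the first two kinds below may come in any order.
\begin{itemize}
\item \textbf{Local computation.} Every node $m$ may store finitely many new points
\[
x\in\spanop\{x',\nabla_xf_m(x'',y'')\},\qquad y\in\spanop\{y',\nabla_yf_m(x'',y'')\},
\]
where $x',x''\in\cM^x_m$ and $y',y''\in\cM^y_m$ were stored before the step.
\item \textbf{Communication.} In round $k$, every $\cM^x_m$ is replaced by the span of the sets $\cM^x_i$, where $i$ runs over $m$ and its neighbors in $\cG^k$. The same is done for $\cM^y_m$.
\item \textbf{Output.} The procedure returns any $\hat x\in\spanop\bigcup_m\cM^x_m$ and $\hat y\in\spanop\bigcup_m\cM^y_m$.
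\end{itemize}
\end{definition}

We call $\cM^x_m\times\cM^y_m$ the \emph{memory} of node $m$. The starting point is $x^0=y^0=0$. As in \cite{nguyen23}, the dimension has to be large compared with the number of rounds. Here $n>10K/\chi$ is enough.

\begin{theorem}\label{th:main}
Let $L>\mu>0$, $\chi\ge1$ and $n\ge1$. There exist a problem \eqref{eq:problem} satisfying Assumption~\ref{as:functions} with $x^*,y^*\ne0$, graphs $\{\cG^k\}_{k\ge0}$ such that $\cG^k$ and $\cG^{k+1}$ differ in at most two edges, and gossip matrices $W^k$ with $\chi(W^k)=\chi$ for all $k$, for which the following holds. After $K<\chi n/10$ communication rounds and any number of local computations, the output of every \textbf{BBP} satisfies
\[
\|\hat x-x^*\|^2+\|\hat y-y^*\|^2\ \ge\
\exp\left(-\frac{30\mu}{L-\mu}\cdot\frac K\chi\right)\|y^0-y^*\|^2 .
\]
\end{theorem}

\begin{proof}
Put $d=\lfloor\chi/10\rfloor$ and $M=3\max\{d,1\}$. Let $\cV_1$ be the first third of the nodes and $\cV_2$ the last third. Divide time into \emph{phases} $p=0,1,\dots$ of $d+1$ rounds each. A local computation belongs to the phase of the next round.

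\medskip
\noindent\textbf{The network.}
If $d=0$, every $\cG^k$ is the triangle. If $d\ge1$, define for $d+1\le j\le 2d$ the tree $\cT_j$ in which
\[
\text{node $1$ is joined to $2,\dots,j$}\qquad\text{and}\qquad
\text{node $M$ is joined to $j,\dots,M-1$.}
\]
No edge of $\cT_j$ joins a node below $j$ to a node above $j$. The rounds of a phase use the graphs
\[
\cT_{d+1},\dots,\cT_{2d},\ \cT_{2d}\quad(p\text{ even}),\qquad\qquad
\cT_{2d},\dots,\cT_{d+1},\ \cT_{d+1}\quad(p\text{ odd}).
\]
The trees $\cT_j$ and $\cT_{j+1}$ differ only in $\{j,M\}$ and $\{1,j+1\}$, so at most two edges change per round.

\begin{lemma}\label{lem:gossip}
Each $\cG^k$ has a weighted Laplacian with condition number exactly $\chi$.
\end{lemma}

\begin{proof}
We first find one with $\chi(W)\le\chi$. On the triangle, unit weights give $\chi(W)=1$. On $\cT_j$, give weight $d$ to the two edges at $j$ and weight $1$ to the rest. Then $v^TWv=S+dP$, where
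\[
S=\sum_{i<j}(v_i-v_1)^2+\sum_{i>j}(v_i-v_M)^2,\qquad P=(v_1-v_j)^2+(v_M-v_j)^2 .
\]

For a set $A$ of nodes, the sum of $(v_i-v_{i'})^2$ over all unordered pairs in $A$ equals $|A|\sum_Av_i^2-(\sum_Av_i)^2$. There are fewer than $2d$ nodes on each side of $j$, so
\[
S+dP\le 2d\sum_{i\ne j}v_i^2+d\,(2v_1^2+2v_M^2+4v_j^2)\le4d\,\|v\|^2 .
\]

Now let $v\perp\mathbf 1$. Let $u$ be the vector equal to $v_1$ below $j$, to $v_j$ at $j$, and to $v_M$ above $j$, so that $\|v-u\|^2=S$. The $3d$ entries of $u$ lie in an interval of length $|v_1-v_j|+|v_M-v_j|\le\sqrt{2P}$, hence within $\sqrt{P/2}$ of its midpoint $c$. Therefore
\[
\|v\|\le\|v-c\mathbf 1\|\le\|v-u\|+\|u-c\mathbf 1\|
\le\sqrt S+\sqrt{\tfrac32\,dP}\le\sqrt{\tfrac52\,(S+dP)} .
\]
The two estimates give $\chi(W)\le4d\cdot\frac52=10d\le\chi$.

Finally, in either graph, add $s\ge0$ to the weight of the edge $\{1,2\}$. Then $\lambda_{\max}\ge W_{11}\ge s$, while $\lambda^+_{\min}$ is at most the Rayleigh quotient of $(1,1,-2,0,\dots,0)$, which does not depend on $s$. So the condition number tends to infinity with $s$, and by continuity it equals $\chi$ for some $s$.
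\end{proof}

\noindent\textbf{The functions.}
Put $\ell=L-\mu$ and define $q\in(0,1)$ by $q^{-1}-q=3\mu/\ell$. Writing $q=e^{-t}$, we have $2t\le2\sinh t=3\mu/\ell$, that is,
\begin{equation}\label{eq:q}
q^2\ge e^{-3\mu/\ell}.
\end{equation}
Let
\[
f_m(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+\ell\cdot
\begin{cases}
-x_1-\sum_{i=1}^{n-1}y_ix_{i+1}-\frac q2\,y_n^2, & m\in\cV_1,\\[3pt]
\sum_{i=1}^{n}x_iy_i, & m\in\cV_2,\\[3pt]
0, & \text{otherwise.}
\end{cases}
\]
In interleaved coordinates, with semicolons separating independent blocks,
\begin{equation}\label{eq:operators}
F_m(z)=\mu z+\ell\cdot
\begin{cases}
(-1;\ z_3,-z_2;\ \dots;\ z_{2n-1},-z_{2n-2};\ qz_{2n}), & m\in\cV_1,\\
(z_2,-z_1;\ z_4,-z_3;\ \dots;\ z_{2n},-z_{2n-1}), & m\in\cV_2,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}
Each block is a constant, a rotation of a plane by a right angle, or multiplication by $q$. All three are monotone and $1$-Lipschitz. Since $\mu+\ell=L$, Assumption~\ref{as:functions} holds.

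Let $E_p=\{z: z_i=0\text{ for all }i>p\}$. The blocks in \eqref{eq:operators} also show that
\begin{equation}\label{eq:invariant}
F_m(E_p)\subseteq E_p\qquad
\text{if $p$ is even and $m\notin\cV_1$, or if $p$ is odd and $m\notin\cV_2$.}
\end{equation}
As $E_p$ is the product of an $x$-subspace and a $y$-subspace, in these cases local computations at node $m$ cannot take its memory out of $E_p$.

\begin{lemma}\label{lem:progress}
Throughout phase $p$, all memories lie in $E_{p+1}$.
\end{lemma}

\begin{proof}
By induction on $p$, all memories lie in $E_p$ when phase $p$ begins; for $p=0$ they equal $E_0=\{0\}$. Let $p$ be even. The odd case is the mirror image under $m\mapsto M+1-m$.

By \eqref{eq:invariant}, the nodes outside $\cV_1$ stay in $E_p$ until the first round of the phase. Consider the first $d$ rounds, which use $\cT_j$ for $j=d+1,\dots,2d$ in turn. If the nodes $m\ge j$ are in $E_p$ when the round on $\cT_j$ begins, then the nodes $m>j$ hear only from such nodes. So they stay in $E_p$ through this round and, by \eqref{eq:invariant}, until the next one. Thus the nodes of $\cV_2$ stay in $E_p$ until the last round of the phase begins, also when $d=0$.

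Hence all local computations of $\cV_2$ in this phase take place inside $E_p$. Local computations at the other nodes preserve $E_{p+1}$ by \eqref{eq:invariant}, and so does communication.
\end{proof}

\begin{lemma}\label{lem:tail}
The saddle point is $z^*=(q,q^2,\dots,q^{2n})$, so $x^*,y^*\ne0$. If $0\le p<n$ and $z\in E_{p+1}$, then
\[
\|z-z^*\|^2\ge e^{-3\mu p/\ell}\,\|y^*\|^2 .
\]
\end{lemma}

\begin{proof}
Averaging \eqref{eq:operators} over the nodes gives
\[
F(z)_i=\mu z_i+\frac\ell3\,(z_{i+1}-z_{i-1}),\qquad 1\le i\le2n,
\]
where $z_0:=1$ and $z_{2n+1}:=qz_{2n}$. At $z_i=q^i$ this equals $q^i\big(\mu-\frac\ell3(q^{-1}-q)\big)=0$, which identifies $z^*$. In particular $y_i^*=q^{2i}$. A point $z\in E_{p+1}$ vanishes in the coordinates $p+2,\dots,p+1+n$, and $p+1+n\le2n$. Hence
\[
\|z-z^*\|^2\ge\sum_{i=1}^nq^{2(p+1+i)}\ge q^{2p}\sum_{i=1}^nq^{4i}=q^{2p}\|y^*\|^2,
\]
and \eqref{eq:q} gives the claim.
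\end{proof}

After $K$ rounds the procedure is in phase $p=\lfloor K/(d+1)\rfloor$. Since $d+1>\chi/10$, we have $p\le10K/\chi<n$. The output lies in $E_{p+1}$ by Lemma~\ref{lem:progress}, so Lemma~\ref{lem:tail} yields
\[
\|\hat x-x^*\|^2+\|\hat y-y^*\|^2\ge e^{-3\mu p/\ell}\,\|y^*\|^2
\ge\exp\left(-\frac{30\mu}{L-\mu}\cdot\frac K\chi\right)\|y^0-y^*\|^2 .\qedhere
\]
\end{proof}

\begin{corollary}
Let $\eps>0$, and take the problem above with $n$ sufficiently large. A \textbf{BBP} that reaches $\|\hat x-x^*\|^2+\|\hat y-y^*\|^2\le\eps$ with $K$ communication rounds and $T$ local computation steps has
\[
K\ge\chi\,\frac{L-\mu}{30\mu}\,\ln\frac{\|y^*\|^2}{\eps}
\qquad\text{and}\qquad
T\ge\frac{L-\mu}{3\mu}\,\ln\frac{\|y^*\|^2}{\eps}.
\]
\end{corollary}

\begin{proof}
Put $N=\frac{\ell}{3\mu}\ln(\|y^*\|^2/\eps)$. Since $\|y^*\|$ is bounded uniformly in $n$, we have $n\ge N$ for large $n$. If $K<\chi N/10$, the error exceeds $\eps$ by Theorem~\ref{th:main}.

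By \eqref{eq:invariant}, each $F_m$ preserves $E_p$ or $E_{p+1}$, so it maps $E_p$ into $E_{p+1}$. The output after $T$ local steps therefore lies in $E_T\subseteq E_{T+1}$. If $T<N$, the error exceeds $\eps$ by Lemma~\ref{lem:tail} with $p=T$.
\end{proof}

\section{Conclusion}

We reproved the lower bound of \cite{nguyen23} for min-max optimization over graphs that change by two edges per round, for all $L>\mu>0$ and $\chi\ge1$. The proof comes down to two facts. A phase of more than $\chi/10$ rounds reveals at most one new coordinate of the saddle point, and each new coordinate lowers the bound on the squared error only by the factor $e^{-3\mu/(L-\mu)}$. We have not tried to find the best constant in the exponent.

\begin{thebibliography}{99}

\bibitem{arjevani}
Y.~Arjevani and O.~Shamir.
Communication complexity of distributed convex learning and optimization.
\emph{Advances in Neural Information Processing Systems}, 28, 2015.

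\bibitem{beznosikov21}
A.~Beznosikov, A.~Rogozin, D.~Kovalev, and A.~Gasnikov.
Near-optimal decentralized algorithms for saddle point problems over time-varying networks.
arXiv:2107.05957, 2021.

\bibitem{beznosikov20}
A.~Beznosikov, V.~Samokhin, and A.~Gasnikov.
Distributed saddle-point problems: lower bounds, near-optimal and robust algorithms.
arXiv:2010.13112, 2020.

\bibitem{dvinskikh}
D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin, and A.~Gasnikov.
Accelerated consensus and decentralized optimization over slowly varying networks.
arXiv:2609.33824, 2026.

\bibitem{han}
Y.~Han, G.~Xie, and Z.~Zhang.
Lower complexity bounds of finite-sum optimization problems: the results and construction.
arXiv:2103.08280, 2021.

\bibitem{kovalev22}
D.~Kovalev, A.~Beznosikov, A.~Sadiev, M.~Persiianov, P.~Richt\'arik, and A.~Gasnikov.
Optimal algorithms for decentralized stochastic variational inequalities.
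arXiv:2202.02771, 2022.

\bibitem{kovalev21}
D.~Kovalev, E.~Gasanov, A.~Gasnikov, and P.~Richt\'arik.
Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks.
\emph{Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem{lan}
G.~Lan and Y.~Zhou.
An optimal randomized incremental gradient method.
\emph{Mathematical Programming}, 171:167--215, 2018.

\bibitem{metelev24}
D.~Metelev, A.~Beznosikov, A.~Rogozin, A.~Gasnikov, and A.~Proskurnikov.
Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds.
arXiv:2307.12562, 2023.

\bibitem{metelev23}
D.~Metelev, A.~Rogozin, D.~Kovalev, and A.~Gasnikov.
Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?
\emph{International Conference on Machine Learning}, PMLR 202:24532--24554, 2023.

\bibitem{nguyen26}
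N.~T. Nguyen, I.~Dorofeev, I.~Podlipnova, Y.~Dorn, and A.~Gasnikov.
Complexity of multiblock convex-concave saddle-point problems with general smooth coupling.
arXiv:2610.12656, 2026.

\bibitem{nguyen23}
N.~T. Nguyen, A.~Rogozin, D.~Metelev, and A.~Gasnikov.
Min-max optimization over slowly time-varying graphs.
\emph{Doklady Rossijskoj Akademii Nauk. Matematika, Informatika, Processy Upravlenia}, 514(2):158--168, 2023. arXiv:2309.03769.

\bibitem{coupling}
Optimal oracle complexity of saddle-point problems with nonlinear coupling.
Preprint, arXiv:2612.50851.

\bibitem{ouyang}
Y.~Ouyang and Y.~Xu.
Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems.
arXiv:1808.02901, 2018.

\bibitem{scaman}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e.
Optimal algorithms for smooth and strongly convex distributed optimization in networks.
\emph{International Conference on Machine Learning}, PMLR 70:3027--3036, 2017.

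\bibitem{yarmoshik}
D.~Yarmoshik and M.~Klimenko.
A communication complexity lower bound for nonuniformly convex consensus optimization.
arXiv:2606.12675, 2026.

\bibitem{zhang}
J.~Zhang, M.~Hong, and S.~Zhang.
On lower iteration complexity bounds for the saddle point problems.
arXiv:1912.07481, 2019.

\end{thebibliography}

\end{document}
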